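\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}

\begin{document}
\title{Sharp Bounds on the Error of the Separation Principle for the NLMS Algorithm with Independent Gaussian Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the exact steady-state excess mean-square error of the normalized least mean squares (NLMS) algorithm can be from the classical formula given by the separation principle. The regressors are i.i.d., zero-mean Gaussian and arbitrarily colored, the noise is white and independent of them, and the step-size is any $\mu\in(0,2)$. For a time-invariant system, the classical formula is always an upper bound. For real inputs with at least three taps, the exact error exceeds $2/(4-\mu)$ times this formula, and the constant is best possible at every such filter length. For circular complex inputs with at least two taps, the best constant over all lengths is an explicit one-variable infimum involving the exponential integral. The gap is then proved to be below 1 dB, and its worst case evaluates numerically to 0.74 dB. For a system that follows a random walk, we also find the best upper and lower constants for the lag error. The worst inputs consist of one strong mode above a flat floor.
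\end{abstract}

\section{Introduction}
The normalized least mean squares (NLMS) algorithm \cite{NLMS} divides each LMS update by the energy of the current regressor. This makes the range of stable step-sizes independent of the input power. It also places a random variable in the denominator of every moment that a mean-square analysis requires. The usual remedy is the separation principle, which replaces the expectation of a ratio by the ratio of the expectations. It predicts the steady-state excess mean-square error (EMSE)
\begin{equation}\label{classical}
\frac{\mu\sigma_v^2}{2-\mu}\,\Tr(\bR_u)\,E\left[\frac{1}{\|\bu_i\|^2}\right],
\end{equation}
where $\mu$ is the step-size, $\sigma_v^2$ is the noise variance, and $\bR_u$ is the covariance of the regressor $\bu_i$ \cite{Yousef,sayed}.

The steady state of the NLMS has been studied from several directions. Earlier analyses use small step-sizes \cite{Bershad}, uncorrelated Gaussian data \cite{Tarrab}, a simplified regressor distribution \cite{Slock}, or approximations of Abelian integrals \cite{Barrault}. For independent regressors, an exact expression in terms of three moment matrices is given in \cite{TranDataNon}. Al-Naffouri, Moinuddin, and Ali \cite{source} dispense with the separation principle by evaluating these matrices for circular complex Gaussian inputs; see also the survey \cite{survey}. The same authors compare different input spectra by majorization \cite{Schur}, and compare the moment matrices of the NLMS with those of the LMS \cite{robust}. We are not aware of an earlier bound on the relative error of (\ref{classical}) that is uniform in the input spectrum and the filter length.

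An exact analysis cannot be made more accurate within its own model. What can be asked is how much it gains over (\ref{classical}), or equivalently how much is lost when its three matrices are replaced by one scalar. This work answers that question for every stable step-size. We treat the i.i.d.\ circular Gaussian regressors of \cite{source}, and also i.i.d.\ real Gaussian regressors, which the closed forms of \cite{source} do not cover. We prove that (\ref{classical}) is an upper bound, derive a lower bound from the same scalar, and construct inputs that approach the lower bound. The worst gap is a factor of two for real inputs and is below 1 dB for circular inputs. We also give sharp two-sided bounds on the lag error under a random-walk model. As a by-product, these bound the area under the noise-free learning curve.

Our approach does not evaluate the moments. It uses the fact that the off-diagonal fourth-order moments are scaled divided differences of a single sequence. This reduces the matrix problem to a comparison of two Laplace transforms, which we settle by a sign-crossing argument of the classical kind \cite{Karlin}.

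Section~\ref{performance} describes the model and states the results. Section~\ref{approach} develops the identities behind the method, and Section~\ref{evaluation} proves the bounds and their sharpness. Section~\ref{numerical} lists numerical values of the constants, and Section~\ref{con} concludes. The one-variable estimates are in Appendix A.

\section{Performance Analysis of the NLMS Algorithm}\label{performance}

\subsection{System Model}
The filter has $M$ taps. It observes row vectors $\bu_i$ and scalars $d_i=\bu_i\bw_i^o+v_i$, where $\bw_i^o=\bw_{i-1}^o+\bq_i$ and $\bw_{-1}^o$ is deterministic. Starting at $\bw_{-1}=0$, it computes
\begin{equation}
\bw_i=\bw_{i-1}+\mu\frac{\bu_i^*}{\|\bu_i\|^2}e_i,\qquad e_i=d_i-\bu_i\bw_{i-1},\qquad 0<\mu<2.
\end{equation}
The sequences $\{\bu_i\}$, $\{v_i\}$, and $\{\bq_i\}$ are i.i.d., zero-mean, and mutually independent, with covariances $\bR_u>0$, $\sigma_v^2$, and $\bR_q$. The regressor is either circular complex Gaussian, in which case we put $\alpha=1$, or real Gaussian, in which case we put $\alpha=1/2$.

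After a rotation, $\bR_u$ is diagonal with entries $\lambda_1\ge\cdots\ge\lambda_M>0$. Dropping the time index, we then have
\begin{equation}\label{gamma}
|u(k)|^2=\nu_kX_k,\qquad \nu_k\triangleq\lambda_k/\alpha,\qquad S\triangleq\|\bu\|^2=\sum_k\nu_kX_k,
\end{equation}
where the $X_k$ are independent Gamma variables of shape $\alpha$ and unit scale. We assume $\alpha M>1$, that is, $M\ge2$ for circular inputs and $M\ge3$ for real inputs. This is exactly the condition for $E[1/S]$ to be finite.

\subsection{Exact and Separated Mean-Square Performance}
Define the moments
\begin{equation}
a_k\triangleq E\left[\frac{|u(k)|^2}{S}\right],\quad
B_{kl}\triangleq E\left[\frac{|u(k)|^2|u(l)|^2}{S^2}\right],\quad
c_k\triangleq E\left[\frac{|u(k)|^2}{S^2}\right],
\end{equation}
and the symmetric matrix $\bF\triangleq\bI-2\mu\,\mathrm{diag}(a)+\mu^2\mathbf{B}$. Note that $\sum_ka_k=1$, $\sum_lB_{kl}=a_k$, and $\sum_kc_k=E[1/S]$. The weight error $\tilde\bw_i=\bw_i^o-\bw_i$ satisfies
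\[
\tilde\bw_i=\left(\bI-\mu\frac{\bu_i^*\bu_i}{\|\bu_i\|^2}\right)(\tilde\bw_{i-1}+\bq_i)-\mu\frac{\bu_i^*v_i}{\|\bu_i\|^2}.
\]
Let $\mathbf{p}_i$ be the diagonal of $E[\tilde\bw_i\tilde\bw_i^*]$, and let $\delta$ be the diagonal of $\bR_q$ in the rotated coordinates. Changing the sign of one entry of $\bu_i$ preserves its law, so the off-diagonal covariances do not contribute to the diagonal. This gives the recursion of \cite{TranDataNon,source},
\begin{equation}\label{recursion}
\mathbf{p}_i=\bF(\mathbf{p}_{i-1}+\delta)+\mu^2\sigma_v^2c .
\end{equation}
The entries of $\bF$ are nonnegative, since $F_{kk}=E[(1-\mu|u(k)|^2/S)^2]$. Its row sums are $1-\mu(2-\mu)a_k<1$. Hence (\ref{recursion}) converges, and the EMSE $\lim_iE|e_i|^2-\sigma_v^2=\lambda^T(\mathbf{p}_\infty+\delta)$ is the sum of a noise term and a lag term,\footnote{The tracking expression in \cite{source} is $\lambda^T\mathbf{p}_\infty=\zeta_v+\zeta_q-\Tr(\bR_u\bR_q)$. We include the contribution of the current increment $\bq_i$, as the separated formula does.}
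\begin{equation}\label{exact}
\zeta_v=\mu^2\sigma_v^2\,\lambda^T(\bI-\bF)^{-1}c,\qquad \zeta_q=\delta^T(\bI-\bF)^{-1}\lambda .
\end{equation}

The separation principle starts instead from the steady-state energy balance
\[
\mu(2-\mu)E\left[|e_i-v_i|^2/S\right]=\mu^2\sigma_v^2E[1/S]+\Tr(\bR_q),
\]
and replaces the expectation on the left by $E|e_i-v_i|^2/E[S]$ \cite{Yousef,sayed}. With
\begin{equation}
\tau\triangleq\frac{\mu}{2-\mu},\qquad \chi\triangleq\Tr(\bR_u)E[1/S]>1,
\end{equation}
its predictions are
\begin{equation}
\hat\zeta_v=\tau\sigma_v^2\chi,\qquad \hat\zeta_q=\frac{\Tr(\bR_u)\Tr(\bR_q)}{\mu(2-\mu)} .
\end{equation}
We study the ratios $r_v\triangleq\zeta_v/\hat\zeta_v$ (for $\sigma_v>0$) and $r_q\triangleq\zeta_q/\hat\zeta_q$ (for $\bR_q\ne0$).

\subsection{Sharp Bounds on the Two Ratios}
Let $X$ be a Gamma variable of shape $\alpha$ and unit scale. For $\theta>0$, define
\begin{equation}\label{thetadef}
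f_\theta\triangleq E\left[\frac1{X+\theta}\right],\quad
a_\theta\triangleq1-\theta f_\theta,\quad
\chi_\theta\triangleq(\alpha+\theta)f_\theta,\quad
g_\theta\triangleq\frac{\alpha}{a_\theta}-\frac1{f_\theta}=\frac{\chi_\theta-1}{f_\theta a_\theta}.
\end{equation}
For circular inputs $f_\theta=e^\theta E_1(\theta)$, where $E_1$ is the exponential integral. For real inputs $f_\theta=\sqrt{\pi/\theta}\,e^\theta\,\mathrm{erfc}(\sqrt\theta)$. Appendix A shows that $0<g_\theta<1$ and that $\chi_\theta$ decreases strictly from $\infty$ to $1$. Our bounds are expressed through
\begin{equation}\label{LKU}
\begin{gathered}
L_\theta\triangleq1-\frac{(1-1/\chi_\theta)(1-g_\theta)}{1+\tau g_\theta},\qquad
K_\theta\triangleq1-\frac{1-1/\chi_\theta}{1+\tau g_\theta},\\
U_\theta\triangleq1+\frac{1}{1+\tau g_\theta}\left(\frac{\alpha}{(\alpha+\theta)a_\theta}-1\right).
\end{gathered}
\end{equation}

\begin{theorem}[Noise term]\label{thm1}
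In the model of Section II-A, let $\theta$ be the solution of $\chi_\theta=\chi$. Then
\begin{equation}
L_\theta<r_v\le1,
\end{equation}
with equality on the right if and only if $\lambda_1=\cdots=\lambda_M$. For every $\theta>0$, there is a sequence of input covariances with $M\to\infty$ along which $\chi\to\chi_\theta$ and $r_v\to L_\theta$ for all $\mu\in(0,2)$.
\end{theorem}

\begin{theorem}[Lag term]\label{thm2}
In the same model and with the same $\theta$, let $\vartheta=\alpha(\Tr(\bR_u)/\lambda_1-1)$. Then, for every $\bR_q\ne0$,
\begin{equation}
K_\theta<r_q<U_\vartheta .
\end{equation}
Each bound is approached as $M\to\infty$, for every value of its parameter and every $\mu\in(0,2)$.
\end{theorem}

\begin{corollary}\label{cor}
Fix $\mu\in(0,2)$. In the model of Section II-A, the infima and suprema of $r_v$ and $r_q$ over all $M$, $\bR_u$, and $\bR_q$ are those in Table~\ref{tab1}. For real inputs, the two infima are the same at every fixed $M\ge3$. For circular inputs $\inf_\theta L_\theta\ge4/5$, so (\ref{classical}) is within 1 dB of $\zeta_v$. In both cases $\sup_\theta U_\theta\le1+1/\alpha$.
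\end{corollary}

\begin{table}[h]
\caption{Exact range of the ratio of the true error to the separated formula.}\label{tab1}
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Gaussian input & $\inf r_v$ & $\sup r_v$ & $\inf r_q$ & $\sup r_q$\\ \hline
Circular ($\alpha=1$) & $\inf_\theta L_\theta$ & $1$ & $\mu/2$ & $\sup_\theta U_\theta$\\ \hline
Real ($\alpha=1/2$) & $2/(4-\mu)$ & $1$ & $\mu/(4-\mu)$ & $\sup_\theta U_\theta$\\ \hline
\end{tabular}
\end{table}

Theorem~\ref{thm2} also applies to the transient. For a fixed system $\bw^o\ne0$ without noise, (\ref{recursion}) gives $\sum_{i\ge0}E|e_i|^2=\mathbf{p}_{-1}^T(\bI-\bF)^{-1}\lambda$. This is $\zeta_q$ with $\bR_q=\bw^o\bw^{o*}$, and so
\begin{equation}
K_\theta<\frac{\mu(2-\mu)}{\Tr(\bR_u)\|\bw^o\|^2}\sum_{i\ge0}E|e_i|^2<U_\vartheta .
\end{equation}

\section{Methodology}\label{approach}
Scaling the input changes none of $r_v$, $r_q$, $\chi$, and $\vartheta$. We therefore normalize it so that
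\begin{equation}\label{norm}
E[1/S]=1,\qquad\text{and hence}\qquad \Tr(\bR_u)=\chi .
\end{equation}
For $x\in\mathbb{R}^M$, write $\av{x}\triangleq\sum_ka_kx_k$. Products of vectors are taken entrywise, and a scalar in a vector equation stands for a constant vector.

Let $\Phi(t)\triangleq E[e^{-tS}]=\prod_k(1+\nu_kt)^{-\alpha}$. All integrals below are over $t\in(0,\infty)$. Using $1/S=\int e^{-tS}dt$ and $1/S^2=\int te^{-tS}dt$, we obtain $\int\Phi\,dt=1$ and the standard representations
\begin{equation}\label{integrals}
a_k=\int\frac{\lambda_k\Phi\,dt}{1+\nu_kt},\quad
c_k=\int\frac{\lambda_kt\,\Phi\,dt}{1+\nu_kt},\quad
B_{kl}=\int\frac{\lambda_k\lambda_lt\,\Phi\,dt}{(1+\nu_kt)(1+\nu_lt)}\quad(k\ne l).
\end{equation}
For all $k$ and $l$, including $k=l$, define the positive numbers
\begin{equation}
h_k\triangleq\frac{\lambda_k}{a_k},\qquad g_k\triangleq\frac{c_k}{a_k},\qquad
b_{kl}\triangleq h_kh_l\int\frac{t\,\Phi\,dt}{(1+\nu_kt)(1+\nu_lt)} .
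\end{equation}
Then $\av{h}=\chi$, $\av{g}=1$, and $B_{kl}=a_ka_lb_{kl}$ for $k\neq l$. From (\ref{integrals}) we have $a_k+\nu_kc_k=\lambda_k$. Partial fractions give $(\nu_k-\nu_l)b_{kl}=h_kh_l(1/h_l-1/h_k)$. Thus
\begin{equation}\label{key}
h_k=1+\nu_kg_k,\qquad (\nu_k-\nu_l)\,b_{kl}=h_k-h_l .
\end{equation}
In particular, $h_1\ge\cdots\ge h_M$, strictly wherever $\lambda_k>\lambda_{k+1}$. This ordering is known from the theory of the spatial sign covariance matrix \cite{Durre}.

Next, introduce the operator $(\cL x)_k\triangleq\sum_la_lb_{kl}(x_k-x_l)$. Since $\sum_lB_{kl}=a_k$,
\begin{equation}\label{factor}
\bI-\bF=\mu(2-\mu)\,\mathrm{diag}(a)\,(\bI+\tau\cL).
\end{equation}
Let $\cR\triangleq(\bI+\tau\cL)^{-1}$. It fixes constant vectors, and it preserves $\av{\cdot}$ because $b_{kl}=b_{lk}$. It also maps positive vectors to positive vectors, because $(\cL x)_k\le0$ at a smallest entry of $x$. Put
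\begin{equation}
\kappa\triangleq\cR g,\qquad \eta\triangleq\cR h,\qquad Z\triangleq\av{h\kappa}.
\end{equation}
Then $\av{\kappa}=1$ and $\av{\eta}=\chi$, and (\ref{exact}) and (\ref{factor}) give
\begin{equation}\label{ratios}
r_v=\frac{Z}{\chi},\qquad r_q=\frac{\sum_k\delta_k\eta_k}{\chi\sum_k\delta_k}.
\end{equation}

The method rests on one identity. Write $\nu_kx_k-\nu_lx_l=\nu_k(x_k-x_l)+(\nu_k-\nu_l)x_l$ and apply (\ref{key}). For every vector $x$, this yields
\begin{equation}\label{commutator}
\cL(\nu x)=\nu\,\cL x+\av{x}h-\av{hx}.
\end{equation}
The choice $x=\kappa$ gives $(\bI+\tau\cL)(\nu\kappa)=\nu g+\tau h-\tau Z=(1+\tau)h-1-\tau Z$. Applying $\cR$, we obtain a relation between the noise and lag terms:
\begin{equation}\label{link}
\nu\kappa=(1+\tau)\eta-1-\tau Z .
\end{equation}

Two elementary facts will be used repeatedly. The first is Chebyshev's inequality: under any positive weights, similarly ordered quantities have nonnegative covariance, and oppositely ordered quantities have nonpositive covariance. The second is the \emph{crossing rule}. Suppose that $\int D\,dt=0$ and that $D$ is negative before some $t_0$ and positive after it. Then, for nondecreasing $\psi$ with $D\psi$ integrable,
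\[
\int D\psi\,dt=\int D\,(\psi-\psi(t_0))\,dt\ge0,
\]
and the inequality is strict if $\psi$ is strictly increasing.

\section{Evaluation of the Bounds}\label{evaluation}
We first order the entries of $\kappa$ and $\eta$, then derive the inequalities, and finally construct the extremal inputs.

\subsection{The Ordering of $\kappa$ and $\eta$}
\begin{lemma}\label{order}
The sequences $\kappa_k$ and $g_k$ are nondecreasing in $k$, and $\eta_k$ is nonincreasing in $k$. Each changes strictly from $k$ to $k+1$ if $\lambda_k>\lambda_{k+1}$.
\end{lemma}
\begin{proof}
The vector $\kappa$ is the fixed point of the map
\[
(\cT x)_k\triangleq\frac{g_k+\tau\sum_la_lb_{kl}x_l}{1+\tau\sum_la_lb_{kl}},
\]
which is a contraction in the maximum norm. Let $0<x_1\le\cdots\le x_M$, fix $k<M$, and put $s=(\cT x)_k>0$. Consider
\[
\varphi(t)\triangleq t-s+\tau t\sum_l\frac{\lambda_l(x_l-s)}{1+\nu_lt}.
\]
For every index $m$,
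\begin{equation}\label{phiint}
h_m\int\frac{\varphi\,\Phi\,dt}{1+\nu_mt}=g_m-s+\tau\sum_la_lb_{ml}(x_l-s),
\end{equation}
and the right side has the sign of $(\cT x)_m-s$.

Let $j$ be the first index with $x_j\ge s$, or let $j=M$ if there is none. Then $(x_l-s)(\nu_j-\nu_l)\ge0$ for all $l$. Consequently, every term of
\[
\frac{1+\nu_jt}{t}\,\varphi(t)=(1+\nu_jt)-s\left(\frac1t+\nu_j\right)+\tau\sum_l\lambda_l(x_l-s)\frac{1+\nu_jt}{1+\nu_lt}
\]
is nondecreasing in $t$, and the first two terms increase strictly. Since (\ref{phiint}) vanishes for $m=k$, the function $\varphi$ changes sign exactly once, from negative to positive.

Apply the crossing rule with $D=\varphi\Phi/(1+\nu_kt)$ and $\psi=(1+\nu_kt)/(1+\nu_{k+1}t)$. It gives $(\cT x)_{k+1}\ge(\cT x)_k$, strictly if $\nu_k>\nu_{k+1}$. Iterating $\cT$ from the vector of ones shows that $\kappa$ is nondecreasing. One more application, to $x=\kappa$, gives strictness. The same argument with $\tau=0$ gives the statement for $g$.

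For $\eta$, fix any $j$ and let $x>0$ be the image under $\cR$ of the vector $(b_{kj})_k$. By (\ref{commutator}) and (\ref{key}),
\[
(\bI+\tau\cL)\big((\nu-\nu_j)x\big)=(1+\tau\av{x})h-h_j-\tau\av{hx}.
\]
Apply $\cR$ and subtract entry $j$ from entry $k$. The result is
\[
(\nu_k-\nu_j)x_k=(1+\tau\av{x})(\eta_k-\eta_j),
\]
which proves the claim.
\end{proof}

\subsection{Bounds on the Noise Term}
The sequences $h$ and $\kappa$ are oppositely ordered, so $Z\le\av{h}\av{\kappa}=\chi$. By the strictness in Lemma~\ref{order}, equality holds exactly when all eigenvalues coincide. This is the upper bound of Theorem~\ref{thm1}.

For the lower bound, put $\Delta\triangleq\chi-Z$ and
\begin{equation}\label{gbar}
\bar g\triangleq\frac{\av{\nu g}}{\av{\nu}}=\frac{\chi-1}{\av{\nu}} .
\end{equation}
Averaging (\ref{link}) gives $\av{\nu\kappa}=\chi-1+\tau\Delta$. The sequences $g$ and $\kappa$ are similarly ordered. Chebyshev's inequality with the weights $a_k\nu_k$ therefore gives
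\[
\chi-1-\Delta=\av{(h-1)\kappa}=\av{\nu g\kappa}\ge\bar g\,\av{\nu\kappa}=\bar g\,(\chi-1+\tau\Delta).
\]
Hence
\begin{equation}\label{Delta}
\Delta\le(\chi-1)\frac{1-\bar g}{1+\tau\bar g}.
\end{equation}
It remains to bound $\bar g$, which does not depend on the step-size.

\begin{lemma}\label{extremal}
If $\chi_\theta=\chi$, then $\bar g>g_\theta$.
\end{lemma}
\begin{proof}
Put $\nu_*=f_\theta$ and $S_*=\nu_*(X+\theta)$. Then $E[S_*]=\chi$ and $E[1/S_*]=1$. The Laplace transform of $S_*$ is $\Phi_*(t)=e^{-\theta\nu_*t}(1+\nu_*t)^{-\alpha}$, and $\int\Phi_*dt=\int\Phi\,dt=1$. Differentiation gives
\begin{equation}\label{logder}
\frac{\Phi'}{\Phi}=-\chi+\alpha t\sum_k\frac{\nu_k^2}{1+\nu_kt},\qquad
\frac{\Phi_*'}{\Phi_*}=-\chi+\alpha t\frac{\nu_*^2}{1+\nu_*t}.
\end{equation}
Suppose that $\nu_*\le\nu_1$. Since $y^2/(1+yt)$ increases with $y$ and $M\ge2$, (\ref{logder}) would give $\Phi>\Phi_*$ on $(0,\infty)$. This contradicts the equality of the integrals, so $\nu_*>\nu_1$.

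It follows that
\[
\frac{1+\nu_*t}{\alpha t}\,\frac{d}{dt}\ln\frac{\Phi}{\Phi_*}=\sum_k\nu_k^2\,\frac{1+\nu_*t}{1+\nu_kt}-\nu_*^2
\]
is strictly increasing. The function $\ln(\Phi/\Phi_*)$ starts at zero, and it must take both signs because the integrals agree. It therefore first decreases and then increases. Thus $D\triangleq\Phi-\Phi_*$ changes sign exactly once, from negative to positive.

By (\ref{integrals}) and (\ref{logder}), and by $a_\theta=E[\nu_*X/S_*]=\int\alpha\nu_*\Phi_*/(1+\nu_*t)\,dt$, we have
\[
\av{\nu}=\int\frac{\chi\Phi+\Phi'}{t}\,dt,\qquad f_\theta a_\theta=\int\frac{\chi\Phi_*+\Phi_*'}{t}\,dt .
\]
Also $D(t)=O(t^2)$ at zero and $D(t)\to0$ at infinity. Integration by parts and the crossing rule now give
\[
\av{\nu}-f_\theta a_\theta=\int D(t)\left(\frac{\chi}{t}+\frac1{t^2}\right)dt<0,
\]
because the weight in parentheses is strictly decreasing. Comparing (\ref{gbar}) with (\ref{thetadef}) completes the proof.
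\end{proof}

The function $(1-y)/(1+\tau y)$ decreases strictly for $y>0$. Hence (\ref{Delta}) and Lemma~\ref{extremal} give $r_v=1-\Delta/\chi>L_\theta$.

\subsection{Bounds on the Lag Term}
By (\ref{ratios}) and Lemma~\ref{order}, $r_q$ lies between $\eta_M/\chi$ and $\eta_1/\chi$. These values are attained when the drift is confined to the last and to the first coordinate, respectively. Since $\nu\kappa>0$, (\ref{link}) gives the lower bound of Theorem~\ref{thm2}:
\[
\frac{\eta_M}{\chi}>\frac{1/\chi+\tau r_v}{1+\tau}>\frac{1/\chi_\theta+\tau L_\theta}{1+\tau}=K_\theta .
\]

For the upper bound, let $s\triangleq\lambda_1/\chi=\alpha/(\alpha+\vartheta)$. Jensen's inequality gives $a_\vartheta=E[X/(X+\vartheta)]<s$, so $U_\vartheta>1$. This settles the white case, in which $r_q=1$.

Otherwise, $h_1>\chi$ and $\eta_1>\chi$. By (\ref{key}), $b_{1l}\ge(h_1-h_l)/\nu_1$. The sequences $h_1-h_l$ and $\eta_1-\eta_l$ are nonnegative and nondecreasing in $l$. Chebyshev's inequality over the indices $l\ge2$ therefore gives
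\[
h_1-\eta_1=\tau\sum_{l\ge2}a_lb_{1l}(\eta_1-\eta_l)
\ge\frac{\tau}{\nu_1}\sum_{l\ge2}a_l(h_1-h_l)(\eta_1-\eta_l)
\ge\frac{\tau(h_1-\chi)(\eta_1-\chi)}{\nu_1(1-a_1)} .
\]
Divide by $(h_1-\chi)(\eta_1-\chi)/\chi$, and substitute $h_1=s\chi/a_1$ and $\nu_1=s\chi/\alpha$. We obtain
\begin{equation}\label{lagup}
\frac{\chi}{\eta_1-\chi}\ge\frac{a_1}{s-a_1}+\frac{\tau\alpha}{s(1-a_1)} .
\end{equation}
Here $a_1<s$, and the right side increases with $a_1$ on $(0,s)$.

Now $a_1=E[X_1/(X_1+Y)]$, where $Y=\sum_{k\ge2}\nu_kX_k/\nu_1$ is independent of $X_1$ and has mean $\vartheta$. Strict convexity in $Y$ gives $a_1>a_\vartheta$. From (\ref{thetadef}),
\[
\frac{\alpha(s-a_\vartheta)}{s\,a_\vartheta(1-a_\vartheta)}=\frac{\alpha}{a_\vartheta}-\frac{\vartheta}{1-a_\vartheta}=g_\vartheta .
\]
Hence the right side of (\ref{lagup}) exceeds $(1+\tau g_\vartheta)a_\vartheta/(s-a_\vartheta)=1/(U_\vartheta-1)$. This proves $\eta_1/\chi<U_\vartheta$.

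\subsection{Inputs That Approach the Bounds}\label{sharp}
Suppose that $\lambda_1>\lambda_2=\cdots=\lambda_M$. On vectors with $x_2=\cdots=x_M$, we have $\cL x=b_{12}(x-\av{x})$, and therefore
\[
\cR x=\av{x}+\frac{x-\av{x}}{1+\tau b_{12}} .
\]
Also $\Delta=\av{h(1-\kappa)}=a_1(h_1-h_2)(1-\kappa_1)$ and $a_1(h_1-h_2)=\chi-h_2$. It follows that
\begin{equation}\label{twolevel}
r_v=1-\frac{(1-h_2/\chi)(1-g_1)}{1+\tau b_{12}},\quad
\frac{\eta_M}{\chi}=1-\frac{1-h_2/\chi}{1+\tau b_{12}},\quad
\frac{\eta_1}{\chi}=1+\frac{h_1/\chi-1}{1+\tau b_{12}} .
\end{equation}

\emph{Long filters.} Fix $\theta>0$ and let $n=\alpha(M-1)>\theta$. Before normalization, take $\nu_1=1$ and $\nu_2=\cdots=\nu_M=\theta/n$, so that $\vartheta=\theta$. As $M\to\infty$, the transform $(1+t)^{-\alpha}(1+\theta t/n)^{-n}$ decreases to $(1+t)^{-\alpha}e^{-\theta t}$. By dominated convergence, both $E[1/S]$ and $a_2/\lambda_2$ tend to $f_\theta$, and $a_1\to a_\theta$. After the normalization (\ref{norm}), this means that
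\[
\chi\to\chi_\theta,\qquad \nu_1\to f_\theta,\qquad \nu_2\to0,\qquad h_1\to\alpha f_\theta/a_\theta,\qquad h_2\to1 .
\]
By (\ref{key}), both $g_1$ and $b_{12}$ tend to $g_\theta$. The three quantities in (\ref{twolevel}) thus tend to $L_\theta$, $K_\theta$, and $U_\theta$. This completes the proofs of Theorems~\ref{thm1} and~\ref{thm2}.

\emph{Real inputs of fixed length.} Let $\alpha=1/2$ and $M\ge3$, and let $\lambda_2/\lambda_1\to0$. Then $a_1\to1$. Since $E[1/X_1]=\infty$, the normalized $\nu_1$ and $\chi$ tend to infinity. Hence $g_1=\alpha/a_1-1/\nu_1\to1/2$ and $c_1=a_1g_1\to1/2$. From $\sum_kc_k=1$ we get $c_2\to1/(2(M-1))$. The identity $a_2+\nu_2c_2=\lambda_2$ then gives
\[
\frac1{h_2}=1-2c_2\to\frac{M-2}{M-1}>0 .
\]
So $h_2$ stays bounded, and $b_{12}=(h_1-h_2)/(\nu_1-\nu_2)\to1/2$. By (\ref{twolevel}),
\begin{equation}\label{reallimit}
r_v\to\frac{1+\tau}{2+\tau}=\frac{2}{4-\mu},\qquad \frac{\eta_M}{\chi}\to\frac{\tau}{2+\tau}=\frac{\mu}{4-\mu}.
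\end{equation}
Corollary~\ref{cor} follows from the two theorems, (\ref{reallimit}), and the estimates in Appendix A.

\subsection{Non-Gaussian Inputs}
Without a distributional assumption, $r_v$ has no uniform bound in either direction. Let $M=2$, and let $\bu$ lie on axis $k$ with probability $a_k$, with an independent random sign. Then (\ref{recursion}) still holds with $\mathbf{B}=\mathrm{diag}(a)$, so
\[
r_v=\frac{\sum_ka_kE[S\mid k]\,E[1/S\mid k]}{E[S]\,E[1/S]} .
\]
First let the axes be equally likely, with $S=1$ on the first and $S=\epsilon$ on the second. Then $r_v=4\epsilon/(1+\epsilon)^2$, which tends to $0$ as $\epsilon\to0$. Next keep $S=1$ on the first axis, give the second axis probability $\epsilon$, and let $S$ be $\epsilon$ or $1/\epsilon$ there with equal probability. Then $r_v\sim1/(9\epsilon)\to\infty$.

\section{Numerical Results}\label{numerical}
Table~\ref{tab2} lists the constants of Table~\ref{tab1} for several step-sizes. The three rows that involve an extremum over $\theta$ were obtained by evaluating (\ref{LKU}) on a grid. They are numerical values, and no proof relies on them.

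\begin{table}[h]
\caption{Numerical values of the sharp constants.}\label{tab2}
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $\mu\to0$ & $\mu=0.5$ & $\mu=1$ & $\mu=1.5$\\ \hline
Circular, $\inf r_v$ & 0.844 & 0.876 & 0.912 & 0.953\\ \hline
Real, $\inf r_v$ & 0.500 & 0.571 & 0.667 & 0.800\\ \hline
Circular, $\inf r_q$ & 0 & 0.250 & 0.500 & 0.750\\ \hline
Real, $\inf r_q$ & 0 & 0.143 & 0.333 & 0.600\\ \hline
Circular, $\sup r_q$ & 1.243 & 1.193 & 1.136 & 1.073\\ \hline
Real, $\sup r_q$ & 1.470 & 1.386 & 1.285 & 1.160\\ \hline
\end{tabular}
\end{table}

For circular inputs, the worst gap in the noise term is 0.74 dB as $\mu\to0$ and 0.40 dB at $\mu=1$. It occurs near $\theta=0.02$, where one mode carries about 98\% of the input power. For real inputs, the corresponding gaps are 3.01 dB and 1.76 dB. The lag term is underestimated by at most 0.95 dB for circular inputs and about 1.67 dB for real inputs.

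\section{Conclusion}\label{con}
We found the exact worst-case error of the separation principle for the NLMS algorithm with i.i.d.\ real or circular Gaussian regressors. For a time-invariant system with circular input, an exact analysis improves on the classical formula by less than 1 dB, whatever the spectrum, filter length, and step-size. For real input, the improvement can approach a factor of $2-\mu/2$ and no more. Exact analysis matters most in tracking with a small step-size, where the classical formula can overstate the lag by a factor approaching $2/\mu$ for circular inputs and $4/\mu-1$ for real inputs. The proofs use the independence of successive regressors and the Gamma structure (\ref{gamma}). Tapped-delay-line regressors and general noncircular Gaussian inputs are not covered.

\section*{Appendix A: Estimates for the One-Variable Functions}
\emph{General properties.} With $s=\alpha/(\alpha+\theta)$, we have $\chi_\theta=E[(1+s(X/\alpha-1))^{-1}]$. This is strictly convex in $s\in[0,1)$, with value $1$ and derivative $0$ at $s=0$. It tends to infinity as $s\to1$, because $E[1/X]=\infty$ for $\alpha\le1$. Hence $\chi_\theta$ decreases strictly from $\infty$ to $1$.

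Integration by parts against the Gamma density gives $E[X/(X+\theta)^2]=\alpha f_\theta-a_\theta$. Therefore
\[
g_\theta=\frac{E[X/(X+\theta)^2]}{E[X/(X+\theta)]\,E[1/(X+\theta)]},
\]
which lies in $(0,1)$ by Chebyshev's inequality.

The Cauchy--Schwarz inequality gives $\alpha^2\le a_\theta E[X(X+\theta)]=a_\theta\,\alpha(\alpha+1+\theta)$. It follows that $U_\theta\le1+1/(\alpha+\theta)\le1+1/\alpha$.

\emph{Real inputs.} Put $x=\sqrt{2\theta}$, and let $m=e^{x^2/2}\int_x^\infty e^{-y^2/2}dy$ be the Mills ratio. Then $f_\theta=2m/x$ and $a_\theta=1-xm$, so
\[
g_\theta-\frac12=\frac{x\,(m^2+xm-1)}{2m\,a_\theta}>0 .
\]
The positivity is Birnbaum's inequality \cite{Birnbaum}. It holds because $(m^2+xm-1)/m^2$ is the variance of a standard normal variable conditioned to exceed $x$. Substituting $1/2<g_\theta<1$ in (\ref{LKU}) gives
\[
L_\theta>1-\frac{1/2}{1+\tau/2}=\frac{2}{4-\mu},\qquad K_\theta>1-\frac{1}{1+\tau/2}=\frac{\mu}{4-\mu}.
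\]

\emph{Circular inputs, lag term.} Here $f_\theta a_\theta<\chi_\theta$, so (\ref{thetadef}) gives $g_\theta>1-1/\chi_\theta$. Thus $1+\tau g_\theta>(1+\tau)(1-1/\chi_\theta)$, and
\[
K_\theta>1-\frac1{1+\tau}=\frac{\mu}{2}.
\]
As $\theta\to0$, we have $\chi_\theta\to\infty$ and hence $g_\theta\to1$, so $K_\theta\to\mu/2$.

\emph{Circular inputs, noise term.} Since $L_\theta$ increases with $\tau$, it suffices to prove $L_\theta\ge4/5$ at $\tau=0$. Put $\omega=f_\theta/a_\theta$. Then $\chi_\theta=1+a_\theta(\omega-1)$, so $\omega>1$, and at $\tau=0$
\[
L_\theta=\frac{1+(\omega-1)^2/\omega}{1+a_\theta(\omega-1)} .
\]
The required inequality is therefore equivalent to
\begin{equation}\label{N}
a_\theta\le N(\omega)\triangleq\frac14\left(5z+\frac1z-1\right),\qquad z=1-\frac1\omega .
\end{equation}
We have $N\ge(2\sqrt5-1)/4>0.86$ everywhere, and $N$ increases for $\omega\ge2$.

The function $a_\theta=E[X/(X+\theta)]$ decreases with $\theta$. So does $\omega$. Indeed, $1/\omega$ is the mean of $1/(1+t)$ under the density proportional to $e^{-\theta t}/(1+t)$, and its derivative in $\theta$ is minus the covariance of $t$ and $1/(1+t)$, which is positive.

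The series $E_1(\theta)=-\gamma-\ln\theta+\theta-\theta^2/4+\theta^3/18-\cdots$, where $\gamma$ is Euler's constant, gives $3.422<f_{0.02}<3.423$ and $2.437<f_{0.06}<2.438$. These two values establish (\ref{N}) on three ranges:
\begin{itemize}
\item For $\theta\ge0.06$, we have $a_\theta<0.86<N(\omega)$.
\item For $0.02\le\theta\le0.06$, we have $\omega>2.85$, and so $a_\theta<0.94<N(2.85)<N(\omega)$.
\item For $\theta\le0.02$, we have $\omega>3.67$, and so $a_\theta<1<N(3.67)<N(\omega)$.
\end{itemize}
Thus $L_\theta\ge4/5$ for all $\theta$ and $\mu$. Finally, $10\log_{10}(5/4)<1$, which gives the 1 dB statement.

\end{document}
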